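\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\para}[1]{\medskip \noindent {\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\child}{child}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\hfill \rule{1ex}{1ex}}

\title{Least Squares for Private Spatial Decompositions:\\ A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trees of noisy counts are a standard way to publish spatial data under
differential privacy. Their accuracy improves when the counts are
replaced by the nearest consistent ones, in the sense of weighted least
squares. Cormode, Procopiuc, Srivastava, Shen and Yu proved that three
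traversals of the tree find these counts in linear time, even when every
level has its own noise parameter. We give a simpler proof of their
theorem. Moving a single term in the last assignment of the algorithm
produces an identity that holds at every node. At an internal node it says
that the output is consistent, and at a leaf it says that the residual
sums to zero, with weights, along the path from the root. Pythagoras'
theorem then gives optimality. The proof is self-contained, and needs no
matrices, calculus or probability. The same step handles trees of any
shape with a separate noise parameter at each node.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A data owner who wishes to describe a set of locations privately can
divide the space into a hierarchy of regions and publish a noisy count for
each one. Such a release is redundant. The population of a region can be
read from its own count, from the counts of its children, or from those of
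its parent and siblings, and these readings generally disagree.
Least squares reconciles them, and since it looks only at published
values, it has no privacy cost. The obstacle is scale: a quadtree of
height 10 already leads to a linear system with over a million unknowns.

In their work on private spatial decompositions (PSDs), Cormode
{\em et al.}~\cite{CPSSY} remove this obstacle. Their main theorem
(Theorem~5 in the arXiv version) states that a certain three-phase
algorithm computes the least squares estimator in linear time, on a
complete tree whose noise parameters may vary from level to level.
Their proof starts from the unknown optimum, and manipulates the normal
equations until a recurrence for it emerges.

In this paper, we start from the output of the algorithm. It is known that
two conditions certify optimality: each count is the sum of its children,
and each root-to-leaf path has the same weighted sum as it did in the
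noisy data. Our contribution is the way these conditions are established:

\begin{itemize}
\item We show that they are the two cases of one identity,
Equation~\eqref{eq:key}, which is the assignment made by the algorithm
with one term moved across the equals sign. This proves the theorem
of~\cite{CPSSY} in full, for the original algorithm, while looking only at
a node and its children.

\item We show that the brevity does not depend on the symmetry of the
tree. The same step proves the known extension to arbitrary trees and
noise parameters~\cite{Dawson}, and it also yields the minimum variance
property of the estimator.
\end{itemize}

\para{Outline.}
Section~\ref{sec:related} compares the existing proofs with ours, and
Section~\ref{sec:prelim} sets up the problem. The entire proof of the main
theorem is in Section~\ref{sec:main}. The extensions in
Section~\ref{sec:further} are not needed for it.

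\section{Related Work}
\label{sec:related}

Least squares post-processing of private trees is due to Hay
{\em et al.}~\cite{Hay}, who gave a two-pass algorithm for complete trees
with uniform noise. Cormode {\em et al.}~\cite{CPSSY} allowed the noise to
depend on the level. They rescale the problem to a standard linear model,
differentiate to get the normal equations, and express the entries of the
Gram matrix through common ancestors of pairs of leaves. They then add the
rows belonging to a subtree, and reduce the resulting triple sums through
an eight-line calculation (their Lemma~4). We use their algorithm and
notation, but neither that lemma nor any substitute for the calculation.

Later work has favored a statistical view, in which independent estimates
of one count are averaged with inverse-variance weights.
Honaker~\cite{Honaker} developed this for binary trees. Cumings-Menon and
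Zhuravlev~\cite{CZ} and Ghazi {\em et al.}~\cite{BlueDown} treat the more
general census setting, where each node holds a vector of counts and
covariance matrices are passed along the tree. Irregular trees were also
handled by Luo {\em et al.}~\cite{Luo} for quantile sketches, and by Cai
{\em et al.}~\cite{Cai} through a sparse matrix representation, for
uniform noise. Recently, Lebeda {\em et al.}~\cite{LPS} obtained
consistent counts by building consistency into the mechanism itself.

The closest argument to ours, and the simplest alternative
to~\cite{CPSSY} that we know of, is that of Dawson
{\em et al.}~\cite{Dawson} for arbitrary trees and variances. Their
Lemma~9 states that their two-pass algorithm satisfies exactly the two
conditions above, and we owe to them the plan of checking these conditions
on the output. Their check is an induction on the number of nodes. It
merges a set of sibling leaves into the parent, and compares the runs of
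the algorithm on the two trees, with four intermediate estimates and their
variances at each node. Equation~\eqref{eq:key} takes the place of this
whole induction: there is no second tree, and there are no intermediate
estimators to follow. (Their algorithm also reports the variance at every
node, which is not part of the theorem considered here.)

The passage from the two conditions to optimality is classical. It is the
orthogonality principle of least squares~\cite{Rao}, in the form used to
prove Thomson's principle for electrical networks~\cite{DS}. We include
its proof.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Trees of Noisy Counts}

As in~\cite{CPSSY}, the tree is complete, with fanout $f$ and height $h$.
Node $v$ lies at level $h(v)$, counted from $0$ at the leaves. We write
$\child(v)$ for its children, and $\anc(v)$ for the nodes on the path from
the root to $v$, both ends included. The notation $u \prec v$ means that
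$u$ is a leaf and $v \in \anc(u)$.

Level $l$ has noise parameter $\eps_l$, and we abbreviate
$\eps_v = \eps_{h(v)}$. The published count $Y_v$ is the true count $C_v$
plus independent Laplace noise of variance $2/\eps_v^2$. We require
$\eps_0 > 0$, since the algorithm divides by $\eps_0^2$. Any other level
may have $\eps_l = 0$, meaning that its counts are withheld; the values
$Y_v$ on that level are then irrelevant, and can be set to $0$.

\subsection{Least Squares}

All vectors are real and indexed by the nodes. Define
\[
\ip{x}{y} = \sum_v \eps_v^2 x_v y_v, \qquad
\|x\|^2 = \ip{x}{x}, \qquad
P_v(x) = \sum_{w \in \anc(v)} \eps_w^2 x_w .
\]
We call $P_v(x)$ the {\em path sum} of $x$ at $v$.

\begin{definition}
A vector $x$ is {\em consistent} if $x_v = \sum_{c \in \child(v)} x_c$ at
every internal node $v$; equivalently, $x_v = \sum_{u \prec v} x_u$ for
all $v$. An {\em ordinary least squares estimator (OLS)} is a consistent
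vector $\beta$ for which $\|Y - \beta\|^2$ is smallest.
\end{definition}

This is Definition~3 of~\cite{CPSSY}, whose name for the estimator we keep
although the squares are weighted.

\section{Verifying the Post-processing Algorithm}
\label{sec:main}

We first illustrate the two conditions, then show that they suffice, and
finally that the algorithm meets them.

\para{Path sum example.}
Take a root with four leaves, and let $\eps_0 = \eps_1 = 1$. Suppose the
root reports $15$ and the leaves report $1,2,3,4$. The path sums at the
leaves are $16,17,18,19$. Lowering the root by $t$ and raising each leaf
by $t$ leaves all four unchanged. At $t=1$ the counts become $14$ and
$2,3,4,5$, which are consistent. By the next lemma, they are the OLS.
\qed

\begin{lemma}
\label{lem:cert}
If $\beta$ is consistent and $P_u(\beta) = P_u(Y)$ at every leaf $u$, then
$\beta$ is the unique OLS.
\end{lemma}

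\noindent
\textit{Proof.}
For any vector $x$ and any consistent $d$,
\begin{equation}
\ip{x}{d} \;=\; \sum_v \eps_v^2 x_v \sum_{u \prec v} d_u
\;=\; \sum_{\text{leaves } u} P_u(x)\, d_u .
\label{eq:swap}
\end{equation}
Taking $x = Y - \beta$ gives $\ip{Y-\beta}{d} = 0$, and so
$\|Y - (\beta + d)\|^2 = \|Y - \beta\|^2 + \|d\|^2$.
Every consistent vector other than $\beta$ is $\beta + d$ for a consistent
$d$ that is nonzero at some leaf, and then $\|d\|^2 > 0$.
\qed

\medskip
We now recall the algorithm of~\cite{CPSSY}. It tabulates the numbers
$E_l = \sum_{j=0}^{l} f^j \eps_j^2$ through
\[
E_{-1} = 0, \qquad E_l = E_{l-1} + f^l \eps_l^2 \quad (0 \le l \le h).
\]
These are positive for $l \geq 0$. It then makes three traversals.

\smallskip
\noindent
{\em Phase I (top-down).}
Accumulate the path sums of $Y$, obtaining each from that of the parent by
adding one term. At each leaf $u$, set $Z_u = P_u(Y)$.

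\smallskip
\noindent
{\em Phase II (bottom-up).}
At each internal node $v$, set $Z_v = \sum_{c \in \child(v)} Z_c$.

\smallskip
\noindent
{\em Phase III (top-down).}
Start with $F_{\mathrm{root}} = 0$. At a node $v$ of level $l$, output
\begin{equation}
\beta_v = \frac{Z_v - f^l F_v}{E_l},
\label{eq:rule}
\end{equation}
and pass the path sum of the output so far to each child $c$, by setting
$F_c = F_v + \eps_l^2 \beta_v$.

\begin{theorem}[Cormode {\em et al.}~\cite{CPSSY}]
\label{thm:main}
For every $Y$, the output $\beta$ of Phases I--III is the unique OLS, and
the running time is linear in the number of nodes.
\end{theorem}

\noindent
\textit{Proof.}
Let $v$ be a node of level $l$. By construction,
$F_v + \eps_l^2\beta_v = P_v(\beta)$. Multiply \eqref{eq:rule} by $E_l$
and subtract $f^l \eps_l^2 \beta_v$ from both sides:
\begin{equation}
\boxed{\;E_{l-1}\, \beta_v \;=\; Z_v - f^l P_v(\beta).\;}
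\label{eq:key}
\end{equation}
If $v$ is a leaf, this reads $0 = P_v(Y) - P_v(\beta)$.
If $v$ is internal, each of its $f$ children has $F_c = P_v(\beta)$, so it
reads
\[
E_{l-1}\, \beta_v
= \sum_{c \in \child(v)} \big(Z_c - f^{l-1} F_c\big)
= E_{l-1} \sum_{c \in \child(v)} \beta_c ,
\]
by Phase II and by \eqref{eq:rule} at the children. Here $E_{l-1} > 0$, so
$\beta$ is consistent, and Lemma~\ref{lem:cert} applies.

The values $f^l$ and $E_l$ take $O(h)$ arithmetic operations, and each
phase takes $O(1)$ per node and edge.
\qed

\medskip
The recurrence in Lemma~4 of~\cite{CPSSY} now comes for free: it is
\eqref{eq:rule} with the denominator cleared and with $E_l$, $F_v$ and
$Z_v$ written out as sums.

\section{Further Extensions}
\label{sec:further}

The two results in this section are known. The first was proved with a
different algorithm in~\cite{Dawson}, and the second is an instance of the
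Gauss--Markov theorem, for which~\cite{CPSSY} refers to~\cite{Rao}. We
show that both are within reach of the argument above.

\para{Arbitrary trees and budgets.}
Let the tree have any shape, and give each node its own parameter
$\eps_v \ge 0$, positive at the leaves. Lemma~\ref{lem:cert} and its proof
are unchanged, as is Phase~I. In Phase~II, compute two numbers per node,
which play the roles of $Z_v/E_l$ and $f^l/E_l$:
\[
(a_u, s_u) = \frac{(P_u(Y),\, 1)}{\eps_u^2} \quad \text{at a leaf } u,
\qquad
(a_v, s_v) = \frac{(A_v,\, S_v)}{1 + \eps_v^2 S_v} \quad
\text{at an internal node } v,
\]
where $A_v$ and $S_v$ are the sums of $a_c$ and of $s_c$ over the children
of $v$. (The rule for $s_v$ is the series--parallel rule for conductances,
and also the bottom-up variance rule of~\cite{Dawson}.) All $s_v$ are
positive, so the divisions are valid. In Phase~III, output
$\beta_v = a_v - s_v F_v$, with $F_{\mathrm{root}} = 0$ and
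$F_c = F_v + \eps_v^2\beta_v$ as before.

\begin{theorem}
\label{thm:general}
On any rooted tree, this algorithm computes the unique OLS in linear time.
\end{theorem}

\noindent
\textit{Proof.}
At a leaf, $\eps_u^2 \beta_u = P_u(Y) - F_u$, which says that
$P_u(\beta) = P_u(Y)$. At an internal node,
$(1 + \eps_v^2 S_v)\beta_v = A_v - S_v F_v$. Subtracting
$\eps_v^2 S_v \beta_v$ gives
\[
\beta_v = A_v - S_v P_v(\beta)
= \sum_{c \in \child(v)} (a_c - s_c F_c)
= \sum_{c \in \child(v)} \beta_c .
\]
Lemma~\ref{lem:cert} applies, and the work is again $O(1)$ per node and
edge.
\qed

\para{Query accuracy.}
A linear query has the form $Q(x) = \sum_{\text{leaves } u} q_u x_u$. For
a range query, $q_u$ is the fraction of cell $u$ that lies in the range.
The checks of the two conditions above never used where the leaf values
$P_u(Y)$ came from. Hence, if we run Phases II and III with $q_u$ in their
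place, we obtain a consistent vector $g$ with $P_u(g) = q_u$ at every
leaf.

\begin{theorem}
Among the estimators of $Q(C)$ that are linear in the published counts and
unbiased for every dataset, $Q(\beta)$ has the least variance, namely
$2Q(g)$.
\end{theorem}

\noindent
\textit{Proof.}
A linear estimator can be written as $\ip{k}{Y}$ for a fixed vector $k$.
It has mean $\ip{k}{C}$ and variance $2\|k\|^2$. By~\eqref{eq:swap},
$Q(x) = \ip{g}{x}$ for all consistent $x$, and $\ip{Y - \beta}{g} = 0$.
Therefore $Q(\beta) = \ip{g}{\beta} = \ip{g}{Y}$, which has mean $Q(C)$
and variance $2\|g\|^2 = 2Q(g)$. If $\ip{k}{Y}$ is also unbiased, then
$\ip{k-g}{C} = 0$ for all possible true counts $C$. These span the
consistent vectors, so $\ip{k-g}{g} = 0$ and
$\|k\|^2 = \|g\|^2 + \|k-g\|^2 \ge \|g\|^2$.
\qed

\section{Concluding Remarks}

The post-processing algorithm for private spatial decompositions carries
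its own certificate of optimality. The value that its last phase hands
from parent to child is a path sum of the output. Once the assignment to
$\beta_v$ is written in terms of this value, it states consistency at the
internal nodes and the normal equations at the leaves. Regularity of the
tree serves only to let the coefficients be stored once per level instead
of once per node.

\end{document}
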